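# The Price of Voting for Top-K Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting algorithms such as ItopK mine many small random samples, called samplets, and keep only a short ballot from each. They do well in experiments, but whether ItopK admits an accuracy guarantee was left open. We study how many bits samplets of size $s$ must report before a relative $\epsilon$-approximation to the top-K frequent itemsets can be guaranteed. The governing quantity is a weighted count of the negative border.

We give an algorithm that is correct for every samplet size. Up to logarithmic factors, it reports this weighted count plus $K$ entries per samplet. We prove a lower bound of the same form for every reliable interactive scheme, on each individual dataset whose K-th largest frequency lies in $[1/s,1/2]$. The weighted counts in the two bounds differ by an $O(\epsilon)$ shift of the frequency level, and the lower bound loses logarithms and a factor bounded in terms of the transaction length. For small samplets the shift can be removed.

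We also find the exact worst-case exponent. Consider $n\ge K$ items, K-th frequency at least $\theta\le 1/2$, $\epsilon\to0$, and $1/(\epsilon\theta)$ polynomially bounded. Put $\beta=n+K^2$. With $\beta^{\tau}$ samplets, each a fraction $\sigma$ of the Chernoff sample size, the cost beyond $K$ entries per samplet is $\beta^{1-\sigma-2\sqrt{\sigma\tau}+o(1)}$ bits, provided $K^2\le n$ or $\theta\le K^{-2}$. In particular, for $K=n^{o(1)}$, ballots of $K$ itemsets from samplets as small as those of ItopK cannot give a guarantee unless there are $n^{1-o(1)}$ of them.

## 1 Introduction

A retailer who wants to know which products sell together seldom needs to read every receipt. A random sample usually reveals the $K$ most frequent itemsets, and the sample sizes that guarantee this have been studied in detail [14, 17]. These results assume that the whole sample is mined in one place.

It is often more convenient to work with many small samples. They may belong to different owners, sit at remote sites, or be mined one after another and discarded. Each small sample then contributes only a short summary, and the answer must be assembled from the summaries. This paper is about how long those summaries have to be.

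### 1.1 Voting for Top-K frequent itemsets mining

Ravi Kiran [15] observed that one-shot sample size bounds, including bounds based on the negative border, are loose on real data. He proposed the voting algorithm ItopK, a variant of VISTA [13]. It draws samplets whose size is about the square root of the one-shot bound. Each samplet votes for its own top-K itemsets, and the most voted itemsets are returned once the tally is stable. In most of the reported experiments, it used at most twice the optimal one-shot number of transactions. Accuracy and confidence guarantees were left as future work.

### 1.2 The cost of a guarantee

An analysis of one tallying rule would not show what voting can achieve, because a better rule might exist. We therefore allow every rule. Samplets may write arbitrary messages, read each other's messages and speak many times. We count the samplets used and the bits written.

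The efficient way to vote turns out to use rare events. With $T$ samplets, the threshold for a vote should be so high that even an itemset of the K-th largest frequency passes it only about once in $T$ attempts. A single vote then nominates an itemset for a recount. Less frequent itemsets pass far more rarely, so most of them are never mentioned. We call the expected cost of this procedure for one itemset its *price*. We show that every scheme must reveal nearly this much information about that itemset.

### 1.3 Our Contributions

Write $f_K$ for the K-th largest frequency. Throughout, $\epsilon\le1/10$.

- **A lower bound on each dataset (Theorem 1).** Suppose $1/s\le f_K\le1/2$ and transactions have at most $d$ items. Every reliable scheme, even one designed with this dataset in mind, pays the total price of the negative border at level $(1+5\epsilon)f_K$, divided by $\Delta=\min\{2^d,d+K^2\}$ and by logarithms. For mutually independent itemsets there is no factor $\Delta$.

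- **A voting algorithm with a guarantee (Theorem 2).** Our algorithm NtopK is correct for every samplet size and needs no dataset statistics. Up to logarithms, it pays the total price at level $f_K$ plus $K$ entries per samplet.

- **A competitive factor (Theorem 3).** Under the assumptions of the first item, let $s$ be below $1/(\epsilon^2f_K)$ by a squared logarithm. If any reliable scheme handles the dataset with $T$ samplets and $C$ bits, then NtopK, given $T$, handles it with $\tilde O(T)$ samplets and $\tilde O(\Delta C+KT)$ bits.

- **The exact worst-case trade-off (Theorem 4).** In the asymptotic regime given in the abstract, consider $\beta^\tau$ ballots of average length $\beta^b$, where $K\le\beta^b\le\beta$. Up to factors $\beta^{o(1)}$, they suffice if and only if
$$\sqrt\sigma+\sqrt\tau\ \ge\ \sqrt{1-b}.$$
For $K=n^{o(1)}$, this rules out the guarantee sought in [15] for ballots of $K$ itemsets, unless the number of samplets is nearly linear in $n$ (Corollary 5).

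The results are theoretical. We have not optimized the logarithmic factors, and we do not claim that NtopK draws fewer transactions than one-shot sampling.

**Organization.** Section 2 defines the problem and voting schemes. Section 3 defines the price. Section 4 derives the lower bound. Section 5 presents NtopK and evaluates its tightness on individual datasets. Section 6 treats the worst case. Section 7 discusses related work, and Section 8 concludes.

| Meaning | Notation |
|---|---|
| Dataset and number of items | $D$, $n$ |
| Frequency of itemset $x$; K-th largest frequency | $f(x)$; $f_K$ |
| Tolerance and failure probability | $\epsilon$, $\delta$ |
| Samplet size, number of samplets, total bits | $s$, $T$, $C$ |
| Negative border of a family $A$ | $NB(A)$ |
| Upper bound $n+K^2$ on the border size | $\beta$ |
| Probability $1/(200T)$ of a vote at the current level | $\alpha$ |
| Relative vote rate of frequency $p$ at level $q$ | $\omega_T(p,q)$ |
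| Total price of the border at level $q$ | $W_T(q)$ |

Table 1: Summary of Notations

## 2 Problem Formulation

### 2.1 Top-K frequent itemsets and negative border

We identify a dataset $D$ with the distribution of a randomly chosen transaction, which is a subset of the $n$ items. All distributions constructed below have rational probabilities when their parameters are rational, so they correspond to finite datasets.

An itemset $x$ is a non-empty set of items. Its frequency $f(x)$ is the probability that a transaction contains it. We assume that the K-th largest frequency $f_K$ is positive.

A family $A$ of itemsets is *downward closed* if it contains all non-empty subsets of its members. Its *negative border* $NB(A)$ consists of the minimal itemsets outside $A$ [12, 20]. Each member of $NB(A)$ is a single item or the union of two members of $A$. Hence, if $|A|\le K$, the border has at most $K^2$ members that are not single items, and at most $\beta=n+K^2$ members in all.

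### 2.2 Relative ϵ-approximation

We use the definition of [15], with ties broken so that the answer has exactly $K$ members.

**Definition 1.** A list of $K$ distinct itemsets, each with an estimate $e(x)$, is a *relative $\epsilon$-approximation* if

- C1: every listed $x$ has $f(x)\ge(1-\epsilon)f_K$;
- C2: every unlisted $x$ has $f(x)<(1+\epsilon)f_K$;
- C3: every listed $x$ has $|e(x)-f(x)|\le\epsilon f(x)$.

### 2.3 Voting schemes

A *samplet* consists of $s$ transactions drawn independently from $D$. Different samplets are independent.

**Definition 2.** A *voting scheme* is a protocol in which samplets write bits on a shared board. The board and public random coins determine whether to stop and which samplet writes next. The bit written may also depend on that samplet and its private coins. The answer is a function of the board and the public coins.

A scheme is *reliable* if, on every dataset, it returns an incorrect answer with probability at most $1/8$.

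Samplets are numbered in the order in which they first write, and a samplet is *used* once it has written a bit. Its *ballot* consists of all the bits it writes. In ItopK, each ballot is the samplet's own top-K list.

The notation $\tilde O$ hides factors polylogarithmic in $n,K,s,T,1/\epsilon,1/\delta,1/f_K$ and $1/\eta$, where $\eta$ is a design parameter introduced below. Information is measured in nats. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(a\|p)$ for its value on two Bernoulli distributions.

## 3 The Price of the Negative Border

### 3.1 Rare votes

Fix $T\ge1$ and put $\alpha=1/(200T)$. Under $\Pr_p$, let $X$ be binomial with parameters $s$ and $p$. Let $U$ be independent and uniform on $(0,1)$. For a *level* $q\in(0,1]$, define $h_q$ by
$$\Pr\nolimits_q(X+U>h_q)=\alpha .$$

A samplet *votes for $x$ at level $q$* if its count of $x$, plus a fresh copy of $U$, exceeds $h_q$. An itemset of frequency $p$ therefore receives the vote with probability $\alpha\,\omega_T(p,q)$, where
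$$\omega_T(p,q)=\frac{\Pr_p(X+U>h_q)}{\alpha}.$$

For $0<p<q<1$ we also use the likelihood ratio
$$L(k)=\Big(\frac qp\Big)^k\Big(\frac{1-q}{1-p}\Big)^{s-k},$$
which is increasing in $k$.

**Fact 1.** Let $0\le p<q\le1$.

(a) $\omega_T(p,q)$ is non-decreasing in $p$ and non-increasing in $q$, and $(p/q)^s\le\omega_T(p,q)\le1$.

(b) $\omega_T(p,q)\le\omega_T(cp,cq)$ for $0<c\le1$.

(c) If $0<p<q<1$ and $h=\lfloor h_q\rfloor$, then $\Pr_q(X>h)\le\alpha$ and $L(h)\le1/\omega_T(p,q)$.

*Proof.* (a) Binomial distributions are stochastically increasing in their parameter. Also $\Pr_p(X=k)\ge(p/q)^s\Pr_q(X=k)$ for every $k$.

(b) By the Neyman–Pearson lemma, the vote at level $q$ has the smallest $\Pr_p$-probability among randomized tests of $\Pr_q$-probability $\alpha$. One such test retains each occurrence with probability $c$ and then applies the vote at level $cq$. Its $\Pr_p$-probability is $\alpha\,\omega_T(cp,cq)$.

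(c) A count above $h$ always produces a vote, and a count below $h$ never does. The first statement follows, and so does $\alpha=E_p[L(X)\mathbf 1_{\rm vote}]\ge L(h)\,\alpha\,\omega_T(p,q)$. ∎

The next fact deals with frequencies that a single samplet can barely distinguish. Put $\ell=\ln(4/\alpha)=\ln(800T)$.

**Fact 2.** Let $0<p<q\le3/4$, $sq\ge1$ and $\mu=(q-p)\sqrt{s/q}$. If $\mu\le1/(32\ell)$, then the event $|\ln L(X)|\le32\ell\mu$ fails with probability at most $\alpha/2$ under each of $\Pr_p$ and $\Pr_q$.

*Proof.* We have $(q-p)/q=\mu/\sqrt{sq}\le1/2$, so $p\ge q/2$. The function $\ln L$ is affine, with slope
$$\ln\Big(1+\frac{q-p}{p(1-q)}\Big)\le\frac{8(q-p)}q=\frac{8\mu}{\sqrt{sq}}.$$
It equals $-s\,\mathrm{kl}(p\|q)\le0$ at $sp$ and $s\,\mathrm{kl}(q\|p)\ge0$ at $sq$. Its absolute value at both points is therefore at most $8\mu^2$.

Under either distribution, Bernstein's inequality gives
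$$|X-EX|\le\sqrt{2sq\ell}+2\ell/3\le3\ell\sqrt{sq}$$
except with probability $2e^{-\ell}=\alpha/2$. In that case $|\ln L(X)|\le24\ell\mu+8\mu^2\le32\ell\mu$. ∎

### 3.2 Weighted negative border

**Definition 3.** For $0\le p<q\le1$, the *price* of frequency $p$ at level $q$ is
$$\mathrm{price}_T(p,q)=\omega_T(p,q)\Big(1+\frac{q}{s(q-p)^2}\Big).$$
For $q>1$ the price is zero.

The first factor measures the chance of being nominated. The second is, up to logarithms, the number of samplets needed for a recount. Both factors are non-increasing in $q$.

Fix $\eta\in(0,1/2]$ and put $\epsilon'=(1-\eta)\epsilon$. The reader may take $\eta=1/2$ until Section 6. Call a family $A$ *admissible* if it is downward closed, has fewer than $K$ members, and all its members have frequency at least $f_K/(1+\epsilon)$. The empty family is admissible.

**Definition 4.** The *total price of the border* at level $q\ge f_K$ is
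$$W_T(q)=\max_{A\text{ admissible}}\ \sum_{\substack{x\in NB(A)\\ f(x)\le f_K}}\mathrm{price}_T\big(f(x),\ \max\{q,(1+\epsilon')f(x)\}\big).$$

The maximum over $A$ accounts for the freedom that near-ties leave in an approximate answer.

The total price can be far smaller than the size of the border. If $sq>1$, then $\Pr_q(X\ge sq)>1/4$ [8], so $h\ge sq$ in Fact 1(c). This gives $\omega_T(p,q)\le e^{-s\,\mathrm{kl}(q\|p)}$. Itemsets well below the level are thus almost free, and the price is low when the border thins out quickly below $f_K$.

## 4 Lower Bound based on Negative Border

We first show that a scheme must reveal a certain amount of information about each border itemset. We then add up these amounts.

In Sections 4.1 and 4.2, the scheme always uses at most $T$ samplets and $C$ bits. Let $\Pi$ be the final board together with the public coins, and let $X_{j,x}$ be the count of $x$ in samplet $j$. Expectations and mutual informations are taken under $D$.

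### 4.1 Information about one itemset

Let $0<f(x)=p<q<1$. The *tilted dataset* $D^{x,q}$ is obtained by multiplying the probability of each transaction containing $x$ by $q/p$, and that of each other transaction by $(1-q)/(1-p)$. In it, $x$ has frequency $q$. The likelihood ratio of samplet $j$ is $L(X_{j,x})$.

**Lemma 1.** Let $0<p=f(x)<q\le3/4$ and $sq\ge1$. Suppose that the distributions of $\Pi$ under $D$ and $D^{x,q}$ have total variation distance at least $1/2$. Then, for an absolute constant $c>0$,
$$\sum_{j=1}^T I(X_{j,x};\Pi)\ \ge\ \frac{c}{\ell^2}\,\mathrm{price}_T(p,q).$$

*Proof.* Write $X_j=X_{j,x}$ and $a_j=E[L(X_j)\mid\Pi]$.

*Step 1: reduction to single samplets.* This step is Jayram's inequality [10], used as in [3]. We include its proof.

Given the public coins, the probability of a particular board is a product with one factor for each samplet. Hence the samplets are independent given $\Pi$. If the samplets in a set $G$ are drawn from $D^{x,q}$ instead of $D$, the distribution of $\Pi$ therefore has density $\prod_{j\in G}a_j$.

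Let $\psi_G$ be the square root of this density. It is a unit vector in $L^2$. For disjoint $G,H$ we have $\langle\psi_G,\psi_H\rangle=\langle\psi_{G\cup H},1\rangle$, so
$$\|\psi_G-\psi_H\|^2=\|\psi_{G\cup H}-1\|^2.$$

For a partition into $2k$ blocks,
$$\sum_{\{G,H\}}\|\psi_G-\psi_H\|^2\le2k\sum_G\|\psi_G-1\|^2 .$$
A random perfect matching of the blocks contains each pair with probability $1/(2k-1)$. So the blocks can be merged in pairs while $\sum_G\|\psi_G-1\|^2$ grows by a factor of at most $2k/(2k-1)$.

Add silent samplets until their number is a power of two, start from singleton blocks, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, and total variation distance is at most $\|\psi_{\rm all}-1\|$, we obtain
$$\frac14\le\|\psi_{\rm all}-1\|^2\le4\sum_{j=1}^TE(\sqrt{a_j}-1)^2. \tag{1}$$

*Step 2: truncation.* Let $P$ be the distribution of $X_j$, and write $\nu g$ for the mean of a function $g$ under a distribution $\nu$. We construct $g\ge0$ and $\lambda>0$ such that $P|L-g|\le\alpha$ and, for all $\nu$,
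$$(\sqrt{\nu g}-\sqrt{Pg})^2\le\lambda\,\mathrm{KL}(\nu\|P). \tag{2}$$
Let $\mu$ be as in Fact 2 and put $\omega=\omega_T(p,q)$. The price is then $\omega(1+\mu^{-2})$.

Suppose first that $\mu>1/(32\ell)$. Take $g(k)=L(k)\mathbf 1_{k\le h}$ with $h=\lfloor h_q\rfloor$. Fact 1(c) gives $P|L-g|\le\alpha$ and $g\le1/\omega$. By Cauchy–Schwarz,
$$(\nu g-Pg)^2\le\sum_k(\sqrt{\nu_k}-\sqrt{P_k})^2\cdot\sum_kg(k)^2(\sqrt{\nu_k}+\sqrt{P_k})^2\le\mathrm{KL}(\nu\|P)\cdot\frac2\omega(\nu g+Pg).$$
Dividing by $(\sqrt{\nu g}+\sqrt{Pg})^2$ gives (2) with $\lambda=2/\omega$.

Suppose next that $\mu\le1/(32\ell)$. Take $g=L$ on the event of Fact 2 and $g=1$ elsewhere. Then $P|L-g|\le\alpha$, $|g-1|\le64\ell\mu$ and $Pg\ge1/2$. By Pinsker's inequality,
$$(\sqrt{\nu g}-\sqrt{Pg})^2\le2(\nu g-Pg)^2\le4(64\ell\mu)^2\,\mathrm{KL}(\nu\|P).$$
This is (2) with $\lambda=4(64\ell\mu)^2$.

In both cases $1/\lambda=\Omega(\mathrm{price}_T(p,q)/\ell^2)$.

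*Step 3: conclusion.* Put $a_j'=E[g(X_j)\mid\Pi]$. Using $(\sqrt u-\sqrt v)^2\le|u-v|$, we get
$$(\sqrt{a_j}-1)^2\le3|a_j-a_j'|+3\big(\sqrt{a_j'}-\sqrt{Pg}\big)^2+3|Pg-1|.$$
Apply (2) to the conditional distribution of $X_j$ given $\Pi$ and take expectations. This gives
$$E(\sqrt{a_j}-1)^2\le6\alpha+3\lambda I(X_j;\Pi).$$
Since $24T\alpha<1/8$, inequality (1) yields $\sum_jI(X_j;\Pi)\ge1/(96\lambda)$. ∎

### 4.2 Adding over the border

One bit can be informative about several itemsets at once. The next lemma limits this effect.

**Lemma 2.** Let $\mathcal X$ be a family of itemsets with frequencies in $(0,1/2]$. Then
$$\sum_{x\in\mathcal X}\sum_{j=1}^TI(X_{j,x};\Pi)\le\rho\,C$$
holds in each of the following cases:

(a) with $\rho=1$, if the events "the transaction contains $x$", for $x\in\mathcal X$, are mutually independent;

(b) with $\rho=5\Delta$, if no transaction contains more than $\Delta$ members of $\mathcal X$.

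*Proof.* We first show that every distribution $\nu$ on transactions, with itemset frequencies $f_\nu$, satisfies
$$\sum_{x\in\mathcal X}\mathrm{kl}(f_\nu(x)\|f(x))\le\rho\,\mathrm{KL}(\nu\|D). \tag{3}$$
In case (a), this follows from data processing and superadditivity of relative entropy with respect to a product measure.

In case (b), let $\phi(a,p)=a\ln(a/p)-a+p$. For $a\in[0,1]$ and $p\in(0,1]$ we have $(a-p)^2/2\le\phi(a,p)\le(a-p)^2/p$. So for $p\le1/2$,
$$\mathrm{kl}(a\|p)=\phi(a,p)+\phi(1-a,1-p)\le5\phi(a,p).$$
By the log-sum inequality, $\phi(f_\nu(x),f(x))\le\sum_{t\supseteq x}\phi(\nu(t),D(t))$, where $t$ runs over transactions. The terms $\phi(\nu(t),D(t))$ are non-negative, and their sum over all $t$ is $\mathrm{KL}(\nu\|D)$. Each occurs for at most $\Delta$ itemsets $x$. This proves (3).

Now list the transactions of all samplets as $t_1,\dots,t_{sT}$, samplet by samplet. Let $Y_{i,x}$ indicate that $t_i\supseteq x$, and put $Z_i=(\Pi,t_1,\dots,t_{i-1})$. Each count $X_{j,x}$ is a function of the indicators in its samplet. The chain rule and independence of the transactions give
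$$\sum_jI(X_{j,x};\Pi)\le\sum_iI(Y_{i,x};Z_i).$$
Applying (3) to the conditional distribution of $t_i$ given $Z_i$ gives $\sum_xI(Y_{i,x};Z_i)\le\rho\,I(t_i;Z_i)$. Finally,
$$\sum_iI(t_i;Z_i)=I(t_1,\dots,t_{sT};\Pi)\le C,$$
because for each value of the public coins there are at most $2^C$ final boards. ∎

### 4.3 Lower bound on the ballots

**Theorem 1.** Let $D$ satisfy $1/s\le f_K\le1/2$, and put $q=(1+5\epsilon)f_K$. Suppose that a reliable scheme, run on $D$, answers within $T$ samplets and $C$ bits with probability at least $3/4$. Let $\mathcal X$ be a family of itemsets with frequencies in $(0,f_K]$, and let $\rho$ be as in Lemma 2. Then
$$C\ \ge\ \frac{c}{\rho\,\ell^2}\sum_{x\in\mathcal X}\mathrm{price}_T(f(x),q).$$
In particular, if transactions have at most $d$ items and $\Delta=\min\{2^d,d+K^2\}$, then
$$C=\Omega\Big(\frac{W_T((1+5\epsilon)f_K)}{\Delta\,\ell^2}\Big).$$

*Proof.* Fix $x\in\mathcal X$ and write $f'$ for frequencies in $D^{x,q}$. We claim that no answer is correct for both $D$ and $D^{x,q}$.

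Put $\kappa=(1+\epsilon)/(1-\epsilon)$. Since $\epsilon\le1/10$, we have $\kappa^2<1+5\epsilon$. In a common answer, C3 forces $f'(y)\le\kappa f(y)$ for every listed $y$. So $x$ is unlisted, and C2 gives $q<(1+\epsilon)f'_K$. Some listed $y$ has $f(y)\le f_K$, and C1 gives $(1-\epsilon)f'_K\le f'(y)\le\kappa f_K$. Together these give $q<\kappa^2f_K$, a contradiction.

Abort the scheme whenever it is about to exceed $T$ samplets or $C$ bits. The aborted scheme returns an answer correct for $D$ with probability at least $5/8$ under $D$, and at most $1/8$ under $D^{x,q}$. As $q\le3/4$, Lemma 1 applies to every $x\in\mathcal X$. Summing and using Lemma 2 proves the first bound.

For the second, take the family that attains the maximum in Definition 4. Itemsets of frequency zero may be omitted: $sq\ge1$ implies $h_q\ge1$, so their price is zero. A transaction with at most $d$ items contains at most $\Delta$ members of the border, so Lemma 2(b) applies. ∎

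## 5 The NtopK Algorithm

### 5.1 Overview

The basic operation of NtopK ("nominate top-K") is a *probe* at a level $q$. It proceeds by itemset length, as Apriori does [1]. Samplets cast rare votes on the current candidates, and one vote nominates a candidate. Each nominee is recounted on a growing number of samplets until it is accepted or rejected.

A probe ends as FULL when it has accepted $K$ itemsets, and as SHORT when it runs out of candidates. The main procedure searches for two adjacent levels with these two outcomes. Probes below $f_K$ can be expensive, so every probe has a budget of bits.

**Algorithm Parameters.** The inputs are $s,T,K,\epsilon,\delta$ and $\eta$. Put
$$\gamma=\eta\epsilon/10,\qquad\zeta=\min\{\gamma,1/s\},\qquad q_j=(1+\zeta)^{-j}.$$
The $k$-th probe of the execution, at level $q$, uses
$$\bar q=\frac q{1+\epsilon'},\qquad\Lambda=c_0\ln\frac{2nKk}{\gamma\delta q},\qquad u_i=\sqrt{\frac{\Lambda}{2^is}},$$
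where $c_0$ is a sufficiently large absolute constant.

**Algorithm 1: Probe at level $q$**

Start with $A=\emptyset$. Return OVER if the next bit would exceed the budget. Return FULL, together with $A$, as soon as $|A|=K$. For rounds $r=1,2,\dots$:

1. The *candidates* are the $r$-element members of $NB(A)$. If there are none, return SHORT, together with $A$.
2. Take $\lceil3\Lambda/\alpha\rceil$ fresh *voting* samplets and a fresh sequence of *counting* samplets.
3. Each voting samplet in turn names, one at a time, the candidates that it votes for at level $q$ and that have not yet been named. It then writes an end mark.
4. Each named $x$ is recounted immediately. For $i=0,1,\dots$, the first $2^i$ counting samplets report their counts of $x$, giving a sample frequency $e_i(x)$.
   - If $\sqrt{e_i(x)}<\sqrt{\bar q}-u_i$, reject $x$ and end its recount.
   - Otherwise, if $u_i\le\gamma\sqrt{\bar q}$, add $x$ to $A$ with estimate $e_i(x)$ and end its recount.

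**Algorithm 2: NtopK**

Start with budget 1. Repeat the following *search*, doubling the budget after every $\lceil\log_2(2/\delta)\rceil$ unsuccessful searches.

1. Treat index $-1$ as SHORT with an empty list. Probe $q_j$ for $j=0,J,2J,\dots$, where $J=\lfloor1/\zeta\rfloor$, until an outcome is not SHORT.
2. Bisect between the last two indices until some index $j-1$ is SHORT and index $j$ is not.
3. If index $j$ is OVER, the search is unsuccessful. Otherwise return the list of index $j-1$, completed to $K$ itemsets from the list of index $j$.

### 5.2 Analysis of a probe

Fix a family $F$ of $K$ most frequent itemsets, breaking ties in favour of shorter itemsets. Then $F$ is downward closed.

Consider a probe run without its budget. Call it *sound* if the following hold in every round.

- (S1) Every candidate $x$ satisfies $|\sqrt{e_i(x)}-\sqrt{f(x)}|\le u_i$ at each stage $i$, up to the first stage with $u_i\le\gamma\sqrt{\bar q}$.
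- (S2) Every candidate $x\in F$ with $f(x)\ge q/(1+\zeta)$ receives a vote.

Both conditions refer to the samplets and their coins, whether or not the counts and votes are actually written.

**Lemma 3.** Given the earlier history, the $k$-th probe is sound with probability at least $1-\delta/(4k^2)$.

*Proof.* The candidates of a round are fixed before its samplets are drawn. By Chernoff's bound and $\mathrm{kl}(a\|p)\ge(\sqrt a-\sqrt p)^2$, each inequality in (S1) fails with probability at most $2e^{-\Lambda}$.

By Fact 1(a), an itemset in (S2) receives each vote with probability at least $\alpha(1+1/s)^{-s}\ge\alpha/3$. It receives none with probability at most $e^{-\Lambda}$.

A candidate of length $r$ has $2^r-2<K$ accepted subsets, so at most $\log_2(K+1)$ rounds have candidates. Each has at most $\beta$ candidates and $O(\log(\Lambda/(\gamma q)))$ stages. A union bound completes the proof for large $c_0$. ∎

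**Lemma 4.** In a sound probe at level $q$:

(a) every named $x$ with $f(x)\ge\bar q$ is accepted;

(b) every accepted $x$ has $f(x)\ge(1+\zeta)q/(1+\epsilon)$, and its estimate satisfies C3;

(c) if the outcome is SHORT, then $f_K<q/(1+\zeta)$, and $A$ contains every itemset of frequency at least $q$.

*Proof.* Part (a) follows from (S1).

For (b), acceptance gives $\sqrt{f(x)}\ge(1-2\gamma)\sqrt{\bar q}$, so $f(x)\ge(1-4\gamma)q/(1+\epsilon')$. The stated bound follows because $\zeta\le\gamma$ and
$$(1+\epsilon)(1-4\gamma)-(1+\gamma)(1+\epsilon')\ge\eta\epsilon-5.5\gamma>0.$$
Also $|\sqrt{e_i(x)}-\sqrt{f(x)}|\le\gamma\sqrt{f(x)}/(1-2\gamma)$, which gives $|e_i(x)-f(x)|\le3\gamma f(x)$.

For (c), induction on length, using (S2) and (a), shows that every $x\in F$ with $f(x)\ge q/(1+\zeta)$ is accepted. Fewer than $K$ itemsets are accepted, so $f_K<q/(1+\zeta)$. Every itemset of frequency at least $q$ therefore belongs to $F$ and is accepted. ∎

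Put $m=1+1/(s\epsilon^2f_K)$. This is the order of the number of samplets that suffices to estimate one frequency near $f_K$ with relative error $\epsilon$.

**Lemma 5.** For a probe at level $q\ge f_K$, given the earlier history,
$$E\big[\text{bits written}\cdot\mathbf 1_{\rm sound}\big]=\Lambda^2\cdot\tilde O\big(\eta^{-2}(T+Km+W_T(f_K))\big).$$

*Proof.* End marks cost $O(\Lambda T)$ bits per round. A name costs $O(\log\beta)$ bits and a count costs $O(\log(2s))$ bits. Every recount uses $O(\Lambda\eta^{-2}m)$ counts.

By Lemma 4(a), at most $K$ itemsets with $f(x)\ge\bar q$ are named. There are fewer than $K$ itemsets with $f(x)>f_K$. These two groups account for the term $Km$.

Let $x$ be any other candidate and put $p=f(x)$. By (S1), its recount ends once
$$u_i<\max\Big\{\frac{\sqrt{\bar q}-\sqrt p}2,\ \gamma\sqrt{\bar q}\Big\}.$$
The two terms are at least $(\bar q-p)/(4\sqrt q)$ and $\eta(q-\bar q)/(11\sqrt q)$ respectively. Their maximum is therefore at least $\eta(q-p)/(22\sqrt q)$. So the number of counts in this recount is
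$$O(\Lambda\eta^{-2})\Big(1+\frac q{s(q-p)^2}\Big).$$

Given the earlier rounds, $x$ receives a vote with probability at most $(3\Lambda+1)\,\omega_T(p,q)$. Its expected contribution is thus $\Lambda^2\cdot\tilde O(\eta^{-2})\cdot\mathrm{price}_T(p,q)$.

We have $q\ge\max\{f_K,(1+\epsilon')p\}$, and the price is non-increasing in the level. If the earlier rounds satisfy (S1), then the family $A$ at the start of the round is admissible, by the proof of Lemma 4(b). So the prices in one round add up to at most $W_T(f_K)$. Summing over at most $\log_2(K+1)$ rounds proves the lemma. ∎

### 5.3 Upper bound on the ballots

**Theorem 2.** For every dataset and all $s,T\ge1$, with probability at least $1-\delta$, NtopK returns a relative $\epsilon$-approximation using
$$\tilde O(T+\eta^{-2}m)\ \text{samplets}\qquad\text{and}\qquad\tilde O\big(\eta^{-2}(T+Km+W_T(f_K))\big)\ \text{bits}.$$

*Proof.* By Lemma 3, all probes are sound with probability at least $1-\delta/2$. We work on this event.

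*Correctness.* Suppose the answer is formed from indices $j-1$ and $j$. By Lemma 4, every listed itemset has frequency at least $q_{j-1}/(1+\epsilon)$, every unlisted itemset has frequency below $q_{j-1}$, and $f_K<q_{j-1}$. These statements also hold for $j=0$, because $q_{-1}>1$.

Condition C1 follows. Some listed itemset has frequency at most $f_K$, so $q_{j-1}\le(1+\epsilon)f_K$, which gives C2. Condition C3 is part of Lemma 4(b).

*Cost.* Consecutive levels in step 1 of a search have ratio between $2$ and $e$. By Lemma 4(c), every probed level is therefore at least $f_K/e$, and a search makes at most $R=O(\log(2/f_K)+\log(1/\zeta))$ probes. The same lemma shows that the level $q_j$ found in step 2 is at least $f_K$. So a search is unsuccessful only if some probe at a level at least $f_K$ exceeds its budget.

While the budget is $B$, the probe number $k$ is $O(R\log(2/\delta)\log(2B))$. Hence $\Lambda$ depends on $B$ only through an additive $O(\log\log(4B))$. It follows that there is a power of two
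$$B^*=\tilde O\big(\eta^{-2}(T+Km+W_T(f_K))\big)$$
that is at least $2R$ times the bound of Lemma 5 for every probe made with budget $B^*$. Since $W_T(f_K)=O(\beta m)$, we also have $\log B^*=\tilde O(1)$.

By Markov's inequality and a union bound, given any sound history, a search with budget $B^*$ is sound and unsuccessful with probability at most $1/2$. The probability that all searches with this budget are sound and unsuccessful is at most $\delta/2$.

Outside these events, the algorithm makes $\tilde O(1)$ probes. Each writes at most $B^*$ bits and uses $\tilde O(T+\eta^{-2}m)$ samplets. ∎

### 5.4 Tightness evaluation

Theorems 1 and 2 involve the same function $W_T$, at levels $(1+5\epsilon)f_K$ and $f_K$. For small samplets this difference can be removed, and NtopK can be compared directly with any other scheme on the same dataset.

**Theorem 3.** Let $D$ have $f_K\le1/2$ and transactions of at most $d$ items. Put $\Delta=\min\{2^d,d+K^2\}$, and assume
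$$\frac1{f_K}\le s\le\frac1{(160\ell)^2\epsilon^2f_K}.$$
Suppose some reliable scheme answers on $D$ within $T$ samplets and $C$ bits with probability at least $3/4$. Then NtopK, run with parameters $6T$ and $\eta=1/2$, returns a correct answer on $D$ with probability at least $1-\delta$ using
$$\tilde O(T)\ \text{samplets}\qquad\text{and}\qquad\tilde O(\Delta C+KT)\ \text{bits}.$$
If the items are independent, the number of bits is also $\tilde O(C+K^2T)$, whatever the value of $d$.

*Proof.* Put $q=(1+5\epsilon)f_K$ and take $x$ with $f(x)=f_K$. The proof of Theorem 1 shows that $T$ samplets from $D$ and $T$ samplets from $D^{x,q}$ have total variation distance at least $1/2$. By Pinsker's inequality,
$$\tfrac12\le sT\,\mathrm{kl}(f_K\|q)\le100\,sT\epsilon^2f_K.$$
Hence $m=O(T)$.

Next let $p\le f_K$ and $q'=\max\{f_K,(1+\epsilon')p\}$. The assumption on $s$ lets us apply Fact 2 to the pair $q'<q$. The likelihood ratio is then at most $e$ outside an event of $\Pr_q$-probability $\alpha/2$. So an itemset of frequency $q'$ receives the vote at level $q$ with probability at least $\alpha/(2e)\ge\alpha/6$.

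The threshold for level $q'$ and parameter $6T$ is therefore at least the threshold for level $q$ and parameter $T$. This gives
$$\omega_{6T}(p,q')\le6\,\omega_T(p,q).$$
Also $q'-p\ge\epsilon f_K/3$, so $q-p\le16(q'-p)$. Comparing prices term by term, we obtain $W_{6T}(f_K)=O(W_T(q))$. Theorems 1 and 2 now give the first claim.

For independent items, apply Theorem 1 with $\rho=1$ to the single items in the border. The other border itemsets number at most $K^2$, and each has price at most $m=O(T)$ at level $q$. ∎

The samplet size described in Section 6.1 of [15] is of order $\sqrt{\ln(nK/\delta)}/(\epsilon f_K)$. It lies in the range of Theorem 3 once $1/\epsilon$ exceeds a suitable polylogarithm.

## 6 The Worst-Case Bound

In this section $n\to\infty$, and $K,\theta,\epsilon$ may depend on $n$. We assume
$$K\le n,\qquad0<\theta\le1/2,\qquad\epsilon\to0,\qquad1/(\epsilon\theta)\le n^{O(1)}.$$
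We measure samplet size in units of
$$s_0=\frac{2(1-\theta)}{\theta\epsilon^2}\ln\beta .$$
To first order, this is the sample size that Chernoff's bound requires for estimating $\beta$ frequencies near $\theta$ with relative error $\epsilon$.

A scheme *succeeds within given limits* if, on every dataset with $f_K\ge\theta$, it returns a correct answer within those limits with probability at least $3/4$.

### 6.1 The vote rate

We use the following form of Kolmogorov's exponential bounds [19, Section 5.2].

**Fact 3.** Let $X$ be binomial with variance $V$. If $z\to\infty$ and $z=o(\sqrt V)$, then
$$\ln\Pr(X\ge EX+z\sqrt V)=-(1+o(1))z^2/2.$$

**Lemma 6.** Fix $\sigma>0$ and $\tau\ge0$. Let $s=\lceil\sigma s_0\rceil$ and $T=\beta^{\tau+o(1)}$. If $q=(1+o(1))\theta$ and $q-p=(1+o(1))\epsilon\theta$, then
$$\omega_T(p,q)=\beta^{-\sigma-2\sqrt{\sigma\tau}+o(1)}.$$

*Proof.* Both binomial distributions have variance $(1+o(1))V$, where $V=s\theta(1-\theta)$. Since $\epsilon\to0$, we have $\ln\beta=o(V)$. Fact 3, together with Chebyshev's inequality when $\tau=0$, gives
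$$h_q=sq+(\sqrt{2\tau}+o(1))\sqrt{V\ln\beta}.$$
The choice of $s$ gives $s(q-p)=(\sqrt{2\sigma}+o(1))\sqrt{V\ln\beta}$. Applying Fact 3 under $\Pr_p$, the probability of a vote is $\beta^{-(\sqrt\sigma+\sqrt\tau)^2+o(1)}$. Divide by $\alpha=\beta^{-\tau+o(1)}$. ∎

### 6.2 The trade-off and its tightness

**Theorem 4.** Fix $\sigma>0$ and $\tau\ge0$, and let $s=\lceil\sigma s_0\rceil$.

(a) NtopK succeeds within $\beta^{\tau+o(1)}$ samplets and
$$\beta^{o(1)}\big(\beta^\tau+K+\beta^{1-\sigma-2\sqrt{\sigma\tau}}\big)\ \text{bits}.$$

(b) Assume $K^2\le n$ or $\theta\le K^{-2}$. Every scheme that succeeds within $\beta^{\tau+o(1)}$ samplets and $C$ bits has
$$C\ge\beta^{1-\sigma-2\sqrt{\sigma\tau}-o(1)}.$$

*Proof.* (a) Take $T=\lceil\beta^\tau\rceil$, $\eta=1/\ln n$ and $\delta=1/8$. Then $m=O(1)$.

The sum defining $W_T(f_K)$ has at most $\beta$ terms. Each non-zero term has a level $q\in[\theta,1]$ and a frequency $p\le q/(1+\epsilon')$. The second factor of its price is therefore $O(1)$. By Fact 1(a,b), the first factor is at most $\omega_T(\theta/(1+\epsilon'),\theta)$. Lemma 6 and Theorem 2 give the claim.

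(b) Put $p=\theta$ and $q=(1+\epsilon+2\epsilon^2)\theta$, so that $q>(1+\epsilon)p$ and $(1-\epsilon)q>p$. We construct a dataset $D$ and a family $\mathcal X$ of $\Omega(\beta)$ itemsets of frequency $p$ with two properties. Each $D^{x,q}$, for $x\in\mathcal X$, has K-th frequency at least $\theta$, and every correct answer for it lists $x$.

*Case $K^2\le n$.* Let the $n$ items be independent with frequency $p$, and let $\mathcal X$ consist of the single items. In $D^{x,q}$, the item $x$ has frequency $q$, the other items have frequency $p$, and longer itemsets have smaller frequency. So $x$ is forced into the answer by C1 if $K=1$, and by C2 if $K\ge2$. Lemma 2 holds with $\rho=1$.

*Case $K^2>n$ and $\theta\le K^{-2}$.* Choose $K-1$ items and let $\mathcal X$ consist of all their pairs. Make each pair a transaction of probability $p$, and give the remaining probability to the empty transaction. For large $n$, the $K-1$ items have frequency above $q$ in $D^{x,q}$. The pair $x$ has frequency $q$, and all other itemsets have frequency at most $p$. So C1 forces the answer to consist of these items and $x$. Lemma 2 holds with $\rho=5$.

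In either case, abort the scheme at its limits. An answer lists only $K$ itemsets. Under $D$, therefore, at most $4K=o(\beta)$ members of $\mathcal X$ are listed with probability above $1/4$.

Each remaining $x$ is listed with probability at most $1/4$ under $D$ and at least $3/4$ under $D^{x,q}$, so Lemma 1 applies to it. Lemma 2 now gives
$$C=\Omega\big(\beta\,\omega_T(p,q)/\ell^2\big),$$
and Lemma 6 completes the proof. ∎

Suppose ballots have average length $\beta^b$, where $K\le\beta^b\le\beta$. The total is then $\beta^{\tau+b}$ bits. Under the assumption of part (b), and up to factors $\beta^{o(1)}$, this suffices exactly when $\tau+b\ge1-\sigma-2\sqrt{\sigma\tau}$. Rearranging gives
$$\sqrt\sigma+\sqrt\tau\ge\sqrt{1-b}.$$

### 6.3 Consequences for ItopK

**Corollary 5.** Let $K=n^{o(1)}$.

(a) For fixed $\sigma\in(0,1)$ and an unlimited supply of samplets of size $\lceil\sigma s_0\rceil$, the least number of bits with which a scheme can succeed is $n^{(1-\sqrt\sigma)^2+o(1)}$.

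(b) A scheme with ballots of $n^{o(1)}$ bits and samplets of size $o(s_0)$ needs $n^{1-o(1)}$ samplets to succeed.

(c) A scheme that succeeds with $n^{o(1)}$ ballots of $n^{o(1)}$ bits needs samplets of size at least $(1-o(1))s_0$.

*Proof.* Here $\beta=n^{1+o(1)}$. For the upper bound in (a), use $\tau=(1-\sqrt\sigma)^2$ in Theorem 4(a).

A scheme that writes at most $n^a$ bits uses at most $n^a$ samplets. Theorem 4(b) then gives $a\ge1-\sigma-2\sqrt{\sigma a}$, that is, $\sqrt a\ge1-\sqrt\sigma$. This proves (a).

A samplet can simulate a smaller one by ignoring transactions. Parts (b) and (c) follow from (a) by taking $\sigma$ arbitrarily close to $0$ and to $1$ respectively. ∎

For fixed $\delta$, the square-root samplet size of ItopK is $o(s_0)$ whenever the value it uses for $f_K$ is of order $\theta$ or more. A ballot of $K$ itemsets has $n^{o(1)}$ bits, even with their counts included. So Corollary 5(b) applies when ties at the K-th place are broken. No choice of tallying rule or stabilization rule gives a worst-case guarantee with substantially fewer than $n$ samplets.

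This is consistent with the experiments of [15]. The hard datasets have a very large number of border itemsets close to $f_K$, whereas itemsets far below $f_K$ have exponentially small price.

## 7 Related Work

Toivonen [20] combined sampling with the negative border. Mannila and Toivonen [12] showed that the border determines how many frequency queries are needed to verify a result. In their model every border itemset costs one query. In ours its cost depends on its frequency and can be far below one bit.

Sample sizes for top-K mining are given by Pietracaprina et al. [14], Riondato and Upfal [17], and Ravi Kiran [15]. Voting over samples appears in PARMA [16] and VISTA [13], which take a minimum support as input, and in ItopK [15]. In PARMA each sample is large enough to give an approximation by itself, and voting raises the confidence. Our interest is in samplets too small for that.

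Distributed top-K algorithms such as [4, 9] also nominate locally prominent objects and then recount them. Our recount is a standard successive elimination test [7]. The choice of nomination threshold from the number of samplets is what allows us to match the lower bound.

The closest work is in distributed statistics. Shamir [18] proved communication lower bounds for finding a biased coordinate, and Dagan and Shamir [6] did so for a correlated pair. Braverman et al. [3] proved a distributed data processing inequality for interactive protocols. The plan of Lemma 1, which combines Jayram's inequality [10] with a bounded likelihood ratio, and the sum over independent coordinates follow their work. Inequality (3) is an entropy inequality of Brascamp–Lieb type [5].

Amiraz, Krauthgamer and Nadler [2] showed that voting can recover a sparse mean in independent Gaussian noise with sublinear communication. The exponent $(1-\sqrt\sigma)^2$ already occurs in their upper bounds on the number of machines.

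Beyond these works, we identify a price for each itemset that is attained under arbitrary dependence and without knowledge of $f_K$. We prove a corresponding lower bound on individual datasets, and we obtain matching exponents for all interactive schemes.

Liberty et al. [11] proved space lower bounds for sketches that answer frequency queries about arbitrary itemsets of a given length. A voting scheme has to answer only the top-K query, and for this reason it can use far fewer than $n$ bits.

## 8 Conclusions

We have bounded the cost of guaranteed voting from both sides by a weighted count of the negative border. The upper bound is attained by rare votes followed by recounts. For short transactions and small samplets, under the conditions of Theorem 3, this algorithm is competitive with every reliable scheme on each dataset. In the worst-case regime of Section 6, the number of samplets, their size and the ballot length obey an exact trade-off, and the square-root samplets of ItopK are too small for a guarantee from few short ballots.

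Two questions remain open. One is how far the factor $\Delta$ in Theorem 3 can be reduced by an algorithm that learns the correlations among border itemsets. The other is the worst-case exponent when both $K^2>n$ and $\theta>K^{-2}$, where we have proved only the upper bound of Theorem 4.

## References

[1] R. Agrawal and R. Srikant. "Fast Algorithms for Mining Association Rules in Large Databases". In: VLDB (1994).

[2] C. Amiraz, R. Krauthgamer, and B. Nadler. "Distributed Sparse Normal Means Estimation with Sublinear Communication". In: Information and Inference (2022).

[3] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. "Communication Lower Bounds for Statistical Estimation Problems via a Distributed Data Processing Inequality". In: STOC (2016).

[4] P. Cao and Z. Wang. "Efficient Top-K Query Calculation in Distributed Networks". In: PODC (2004).

[5] E. Carlen and D. Cordero-Erausquin. "Subadditivity of the Entropy and its Relation to Brascamp–Lieb Type Inequalities". In: Geometric and Functional Analysis 19 (2009).

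[6] Y. Dagan and O. Shamir. "Detecting Correlations with Little Memory and Communication". In: COLT (2018).

[7] E. Even-Dar, S. Mannor, and Y. Mansour. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". In: JMLR 7 (2006).

[8] S. Greenberg and M. Mohri. "Tight Lower Bound on the Probability of a Binomial Exceeding its Expectation". In: Statistics & Probability Letters 86 (2014).

[9] L. Hübschle-Schneider, P. Sanders, and I. Müller. "Communication Efficient Algorithms for Top-k Selection Problems". arXiv:1502.03942 (2015).

[10] T. S. Jayram. "Hellinger Strikes Back: A Note on the Multi-party Information Complexity of AND". In: APPROX-RANDOM (2009).

[11] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. "Space Lower Bounds for Itemset Frequency Sketches". In: PODS (2016).

[12] H. Mannila and H. Toivonen. "Levelwise Search and Borders of Theories in Knowledge Discovery". In: Data Mining and Knowledge Discovery 1.3 (1997).

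[13] V. Pandit, J. Haritsa, and J. Mudireddy. "VISTA: A View of Effective Sampling for Frequent Itemset Mining". Unpublished draft (2014), as described in [15].

[14] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. "Mining Top-K Frequent Itemsets Through Progressive Sampling". In: Data Mining and Knowledge Discovery 21.2 (2010).

[15] Santosh Ravi Kiran P. "Sampling for Top-K Frequent Itemsets". Report, Dept. of Computer Science and Automation, IISc (2014).

[16] M. Riondato, J. DeBrabant, R. Fonseca, and E. Upfal. "PARMA: A Parallel Randomized Algorithm for Approximate Association Rules Mining in MapReduce". In: CIKM (2012).

[17] M. Riondato and E. Upfal. "Efficient Discovery of Association Rules and Frequent Itemsets Through Sampling with Tight Performance Guarantees". In: ECML PKDD (2012).

[18] O. Shamir. "Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation". In: NIPS (2014).

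[19] W. Stout. *Almost Sure Convergence*. Academic Press (1974).

[20] H. Toivonen. "Sampling Large Databases for Association Rules". In: VLDB (1996).
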